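# ILLUMINATION NUMBERS AND LOWER BOUNDS FOR DERIVATIVE-FREE ALGORITHMS THAT RENEW THEIR DIRECTIONS AT BLOCKED POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficient decrease algorithms of García-Palomares and Rodríguez may miss the minimum of a nonsmooth convex function. As remedies, their authors suggested using more directions, or drawing new ones at the blocked points where the stepsize is reduced. This paper studies how many directions these remedies require. If an arbitrary improving heuristic is allowed, as in the original prototype, the least number that can ensure convergence on all convex functions with bounded level sets is exactly the largest illumination number $H_n$ of a convex body in $\mathbb R^n$. An exponential lower bound persists with no heuristic, provided that the coordinate directions are tried first at every iteration. For each $n\ge3$ we construct one convex Lipschitz function on which this search fails, from an open set of starting points and with a small initial stepsize, under every rule that supplies fewer than $2^n$ extra directions. We assume that the stepsizes follow a standard rule and that no component of an extra direction is below a small power of the stepsize, which holds with high probability for uniformly random directions. The bound $2^n$ is optimal if Hadwiger's illumination conjecture is true. In contrast, one random direction suffices for a cyclic scan with no heuristic.

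**Key words.** nonsmooth convex function, derivative-free algorithm, random directions, lower bound, illumination number

**AMS subject classifications.** 90C56, 65K05, 52A20, 52C17

## 1. Introduction.

We consider the minimization of a convex function $f(\cdot):\mathbb R^n\to\mathbb R$ by direct search. The algorithms of García-Palomares and Rodríguez [12] explore a finite set of directions and move as soon as one of them gives a sufficient decrease. If none does, the point is called *blocked* and the stepsize is reduced. For convex $f(\cdot)$ and a fixed set of directions, the directional derivatives along this set are nonnegative at all limits of blocked points [12, Theorem 3.5].

The Dennis–Woods function shows that such a limit need not be a minimizer. The final remarks of [12] therefore propose two remedies: a larger searching set, or a new random set at blocked points. We ask how far these remedies can improve the convergence theorem.

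Later theory replaced the fixed set by a dense sequence of directions [4, 11, 18]; see the survey [10]. Its typical conclusion is that a limit of unsuccessful iterates is Clarke stationary if the directions are dense *along the subsequence that converges to that limit*. This subsequence depends on the run, so density of the whole sequence is a different condition.

Several negative results are known. Audet [2] showed that the theory for a fixed finite set of directions is tight. Huang and Zhang [14] proved nonconvergence on convex functions when too few random directions are redrawn at *every* iteration. In their analysis the steps are summable, and the threshold for smooth functions does not depend on $n$. The work closest to ours is an example of Audet, Bouchet, and Bourdin [3, Example 1]. There a search step jumps between two corners of the level sets of the maximum norm in $\mathbb R^2$, and so evades a specially ordered dense sequence of directions. Theorem 3.3 below builds on that idea.

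This paper has two objectives.

(a) We determine the number of directions needed when, as in [12], any heuristic may improve a successful trial point. It equals the constant $H_n$ of Hadwiger's illumination problem.

(b) We show that the obstruction needs neither a heuristic nor a specially ordered sequence. If the coordinate directions have priority, one fixed convex function defeats all rules that supply fewer than $2^n$ extra directions, whether deterministic, random, or adaptive. The precise conditions on the algorithm and its starting data are given in Theorem 4.1, which is our main result.

Sphere coverings have been used to study direct search on smooth functions [9]. We know of no earlier connection between these convergence questions and illumination.

The paper is organized as follows. Section 2 relates the necessary condition of [12] to illumination. Section 3 states the prototype algorithm and proves (a). Section 4 proves (b). Section 5 treats other scanning orders and symmetric searching sets, and section 6 contains final remarks.

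We close with some notation. As in [12], components of vectors carry superscripts, so $z_i^j$ is the $j$th component of $z_i$. A superscript on a scalar is a power. The Euclidean norm is $\|\cdot\|$, its unit sphere is $\mathbb S$, and $|z|\doteq\max_j|z^j|$. The coordinate vectors are $e_1,\dots,e_n$. A *sign vector* is an element of $\{-1,1\}^n$. Throughout, $n\ge2$.

## 2. The necessary condition and illumination.

We work with the following condition.

C1. $f(\cdot):\mathbb R^n\to\mathbb R$ is convex and its lower level sets are bounded.

A *convex body* is a compact convex set $K$ with nonempty interior. A direction $d$ *illuminates* a boundary point $x$ of $K$ if $x+\eta d\in\operatorname{int}K$ for some $\eta>0$. The *illumination number* $I(K)$ is the least number of directions that together illuminate the whole boundary. Let $H_n$ be the maximum of $I(K)$ over the convex bodies in $\mathbb R^n$.

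LEMMA 2.1. *Let* C1 *hold, let $f(x)>\min f$, and let $K=\{y:f(y)\le f(x)\}$. Then $K$ is a convex body, $x$ is on its boundary, and $f'(x,d)<0$ if and only if $d$ illuminates $x$.*

*Proof.* Since $f(\cdot)$ is convex and takes a value below $f(x)$, the interior of the compact set $K$ is the nonempty set $\{y:f(y)<f(x)\}$. Moreover, $f'(x,d)=\inf_{\eta>0}(f(x+\eta d)-f(x))/\eta$. ∎

Thus the nonoptimal points that satisfy the necessary condition of [12] are those that the searching set fails to illuminate on their own level set.

It is classical that $H_n$ is finite and that $H_2=4$; see [6]. A direction illuminates at most one vertex of a cube, so $H_n\ge2^n$, and Hadwiger's conjecture asserts equality. Two recent preprints establish

$$H_3=8\quad\text{[1]},\qquad H_n\le2^n\,(n\log n+n\log\log n+O(n))\quad\text{[13]}.\tag{2.1}$$

We use (2.1) only to compare our upper and lower bounds.

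## 3. The prototype algorithm.

The iterations are indexed by $i$. They are grouped into *phases*, indexed by $k$, each of which ends at a blocked point.

PROTOTYPE ALGORITHM 3.1.

Data: $0<\mu<1$, $0<\lambda\le1$, $x_0$, $\tau_0>0$, a finite set $\mathcal D_0\subset\mathbb S$, and $i=k=0$.

1. Assign to each $d\in\mathcal D_k$ a stepsize $h=h_i(d)\in[\lambda\tau_k,\tau_k]$. Call $d$ *acceptable* if
$$f(x_i+hd)-f(x_i)\le-h^2.\tag{3.1}$$
2. **If** there are acceptable directions, select one of them, $d$, and choose $x_{i+1}$ with
$$f(x_{i+1})\le f(x_i+hd);\tag{3.2}$$
**else** ($x_i$ is *blocked*) let $x_{i+1}=x_i$, choose $0<\tau_{k+1}\le\mu\tau_k$ and a finite set $\mathcal D_{k+1}\subset\mathbb S$, and increase $k$.

Increase $i$ and repeat 1–2.

This scheme contains the two prototypes of [12], with the decrease test recommended there and with the searching set renewed at blocked points. Our $\tau_k$ is their cap on the stepsizes. Their two-sided search corresponds to $\mathcal D_k=-\mathcal D_k$, and (3.2) is their provision for a heuristic. We do not require $\mathcal D_k$ to span $\mathbb R^n$.

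LEMMA 3.1. *Under* C1 *every phase is finite, the iterates are bounded, and $\{\tau_k\}\to0$.*

*Proof.* A move in phase $k$ lowers $f(\cdot)$ by at least $(\lambda\tau_k)^2$, and $f(\cdot)$ is bounded below. The iterates stay in the level set of $x_0$, and $\tau_k\le\mu^k\tau_0$. ∎

The next theorem combines the argument of [12, Theorem 3.5] with Lemma 2.1. Its hypothesis can be checked before the algorithm is run.

THEOREM 3.2. *Let* C1 *hold and let $m\ge H_n$. Suppose that $\mathcal D_k\supseteq\{d_{k1},\dots,d_{km}\}$, where the sequence of $m$-tuples $(d_{k1},\dots,d_{km})$ is dense in $\mathbb S^m$. Then $\{f(x_i)\}\to\min f$. In particular, this holds almost surely if the $d_{kj}$ are independent and uniform on $\mathbb S$.*

*Proof.* Assume that $\varphi\doteq\lim f(x_i)>\min f$. Choose $d_1,\dots,d_m\in\mathbb S$ that illuminate the body $\{y:f(y)\le\varphi\}$. Let $b_k$ be the blocked point that ends phase $k$. Since $\mathbb S^m$ has no isolated points, there is a subsequence along which $d_{kj}\to d_j$ for all $j$ and $b_k$ tends to some point $b$.

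Then $f(b)=\varphi$, so $f(b+\eta d_j)-f(b)=-2\alpha<0$ for some $j$ and $\eta>0$. For large $k$ in the subsequence, $f(b_k+\eta d_{kj})-f(b_k)\le-\alpha$ and $\tau_k\le\min(\eta,\alpha/\eta)$. By convexity,
$$f(b_k+hd_{kj})-f(b_k)\le-\alpha h/\eta\le-h^2\qquad\text{for }0<h\le\tau_k.$$
Hence $b_k$ is not blocked, a contradiction. ∎

THEOREM 3.3. *Let $m<H_n$. There are a function $f(\cdot)$ satisfying* C1*, with $\min f=0$ and a Lipschitz constant $\Lambda$, and a heuristic in* (3.2) *that uses one additional point, with the following property. However the stepsizes and the sets $\mathcal D_k$ of at most $m$ directions are chosen,*
$$f(x_i)\ge f(x_0)-\frac{\Lambda\tau_0}{1-\mu}\qquad\text{for all }i.$$
*In particular, the algorithm fails from every sufficiently distant starting point.*

*Proof.* Take a body $K$ with $I(K)>m$ and $0\in\operatorname{int}K$, and let $f(x)=\min\{\alpha\ge0:x\in\alpha K\}$. For each $k$ there is a boundary point $a_k$ of $K$ that no direction in $\mathcal D_k$ illuminates. When $d$ is selected in phase $k$, let $x_{i+1}=f(x_i+hd)\,a_k$. This gives equality in (3.2).

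By homogeneity, $f(\alpha a_k+\eta d')\ge\alpha=f(\alpha a_k)$ for all $\alpha,\eta\ge0$ and $d'\in\mathcal D_k$. Hence $x_{i+1}$ is blocked. Phase $k$ thus contains at most one move and lowers $f(\cdot)$ by at most $\Lambda\tau_k\le\Lambda\mu^k\tau_0$. Summation over $k$ ends the proof. ∎

COROLLARY 3.4. *There is a rule for choosing sets $\mathcal D_k$ of at most $m$ directions that ensures $\{f(x_i)\}\to\min f$ for all functions satisfying* C1*, all starting points, and all heuristics in* (3.2)*, if and only if $m\ge H_n$.*

Hadwiger's conjecture is therefore equivalent to the statement that $2^n$ directions suffice for Algorithm 3.1.

## 4. A lower bound with no heuristic.

The heuristic in Theorem 3.3 works against the algorithm, and one might hope that the difficulty disappears with it. We now consider a plain coordinate search to which extra directions have been appended.

R1. There is no heuristic: $x_{i+1}=x_i+hd$ in (3.2).

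R2. $\mathcal D_k=\{\pm e_1,\dots,\pm e_n\}\cup\mathcal E_k$, and a direction in $\mathcal E_k$ is selected only if no coordinate direction is acceptable.

R3. In each phase at most $q$ moves along coordinate directions have $h<\tau_k$, where $q$ is a fixed integer.

R4. $|d^j|\ge\tau_k^{\kappa}$ for all $d\in\mathcal E_k$ and all $j$, where $\kappa\doteq1/(100n)$.

Condition R2 leaves the choice among coordinate directions free. It holds if they head the list and the scan restarts after each success, as it does in the implementations of [12, section 5].

Condition R3 holds with $q=0$ if all stepsizes equal $\tau_k$. It also holds if, within a phase, a stepsize changes only upon its own success, when it is multiplied by a fixed factor greater than one and truncated at the cap, as in [12]. Condition R4 keeps the extra directions slightly away from the coordinate hyperplanes.

THEOREM 4.1. *Let $n\ge3$. There are a Lipschitz function $f(\cdot)$ satisfying* C1*, with $\min f=0$, and a nonempty open set $\mathcal B$, both depending only on $n$, with the following property. For all $\mu,\lambda,q$ there is $\bar\tau>0$ such that every run of Algorithm* 3.1 *that starts with $x_0\in\mathcal B$ and $\tau_0\le\bar\tau$, satisfies* R1–R4*, and has fewer than $2^n$ directions in each $\mathcal E_k$, gives*
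$$f(x_i)>2\qquad\text{for all }i.$$

The theorem holds run by run, so $\mathcal E_k$ may even be chosen with full knowledge of $f(\cdot)$.

The level sets of our function are nearly boxes. In a sequence of thin shells, small perturbations lead the coordinate search around all $2^n$ corners again and again. The sides of the boxes are incommensurable, which forces the search to stop almost exactly at each corner, whatever displacements the extra directions have caused earlier. Only an extra direction in the proper orthant can then release it. Since $\mathcal E_k$ misses an orthant, no phase gets through a full tour of sufficiently thin shells.

Coordinate methods that cycle near the corners of a cube go back to Powell's nonconvex examples [16]. Convex counterexamples built from nested level sets were developed by Bolte and Pauwels [7].

### 4.1. The function.

Let $u_0,\dots,u_{2^n-1}$ be a cyclic Gray code, that is, a list of all sign vectors in which cyclically consecutive entries differ in one component. Let $v_l\doteq u_{\lfloor l/2\rfloor\bmod2^n}$. For $l\ge l_0\doteq10n$ define
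$$\rho_l=1+\frac1l,\qquad\gamma_l=\rho_l-\rho_{l+1}=\frac1{l(l+1)},\qquad\sigma_l=\begin{cases}0,&l\text{ even},\\\gamma_l^2,&l\text{ odd}.\end{cases}$$
Note that $\gamma_l\le1/(100n^2)$ and $3\gamma_l^2\le4\gamma_{l+1}^2$. The index set $\mathcal I_l\doteq\{j:v_l^j=v_{l-1}^j\}$ has $n-1\ge2$ elements for even $l$, and $n$ elements for odd $l$. Put
$$\Phi_l(\rho,z)=1+2\rho_l\rho-\rho_l^2+\gamma_l^3\sum_{j<p}\max\{v_l^jz^j,\ v_l^pz^p,\ \rho-\sigma_l\}-\gamma_l^4\,v_l^Tz,\tag{4.1}$$
$$F_l(z)=\Phi_l(|z|,z),\qquad F(z)=\sup_{l\ge l_0}F_l(z).$$
Let $\Omega$ be the diagonal matrix with entries $\omega_j=2^{-(j-1)/n}\in(1/2,1]$. The function and the set in Theorem 4.1 are
$$f(x)=F(\Omega x),\qquad\mathcal B=\{x:|\Omega x-\rho_{l_0}v_{l_0}|<\gamma_{l_0}^2\}.$$
The following estimates are immediate from (4.1):
$$2(\rho'-\rho)\le\Phi_l(\rho',z)-\Phi_l(\rho,z)\le3(\rho'-\rho)\qquad\text{for }\rho'\ge\rho,\tag{4.2}$$
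$$|\Phi_l(\rho,z')-\Phi_l(\rho,z)|\le n^2\gamma_l^3\,|z'-z|.\tag{4.3}$$

LEMMA 4.2. *$F(\cdot)$ is convex and Lipschitz, $F(0)=0$, and $F(z)\ge2|z|$. Furthermore,*
$$F(z)=F_l(z)\qquad\text{if }\ \rho_l-\gamma_l/4\le|z|\le\rho_l+\gamma_l/4,\tag{4.4}$$
$$F(z)=\max\{F_l(z),F_{l+1}(z)\}\qquad\text{if }\ \rho_{l+1}-\gamma_{l+1}/4\le|z|\le\rho_l+\gamma_l/4.\tag{4.5}$$

*Proof.* $\Phi_l$ is jointly convex and increasing in $\rho$, so $F_l$ is convex. By (4.2)–(4.3) it has Lipschitz constant 4. Also $F_l(0)=1-\rho_l^2<0$, and $F_l(z)\to2|z|$ as $l\to\infty$. This proves the first sentence.

For $|z|\le2$, the value $F_l(z)$ differs from $1+|z|^2-(|z|-\rho_l)^2$ by at most $2n^2\gamma_l^3\le\gamma_l^2/50$. Let $l'\ne l$ and $\Delta=|\rho_{l'}-\rho_l|$, so that $\Delta\ge\max(\gamma_l,\gamma_{l'})$. Suppose that either $l'<l$ and $|z|\le\rho_l+\gamma_l/4$, or $l'>l$ and $\rho_l-\gamma_l/4\le|z|\le2$. In both cases
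$$(|z|-\rho_{l'})^2-(|z|-\rho_l)^2=\Delta^2-2(\rho_{l'}-\rho_l)(|z|-\rho_l)\ge\Delta^2/2.$$
Hence $F_l(z)-F_{l'}(z)\ge\Delta^2/2-\Delta^2/25>0$, which gives (4.4). For (4.5), compare the indices below $l$ with $l$, and those above $l+1$ with $l+1$. ∎

The entries of $\Omega$ were chosen for the following quantitative form of Kronecker's theorem. The argument is standard, and we include it for completeness.

LEMMA 4.3. *Let $0<\delta\le n^{-2}$, $\tau>0$, and $a\in\mathbb R^n$. Every interval of length $\delta^{-8n}\tau$ contains a number $\theta$ that is within $\delta\tau$ of each of the sets $a^j+\tau\omega_j\mathbb Z$, $j=1,\dots,n$.*

*Proof.* We may take $\tau=1$. Let $M=\lceil\delta^{-3}\rceil$. Since $n\ge3$, both $2M+1$ and $2nM$ are at most $\delta^{-4}$. Expand
$$P(\theta)\doteq\prod_{j=1}^n\cos^{2M}\frac{\pi(\theta-a^j)}{\omega_j}=\sum_{s\in\mathbb Z^n,\ |s|\le M}c_s\exp(2\pi\sqrt{-1}\,\nu_s\theta),\qquad\nu_s=\sum_j\frac{s^j}{\omega_j}.$$
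By the binomial theorem, $\sum_s|c_s|=1$ and $c_0\ge(2M+1)^{-n}\ge\delta^{4n}$.

The numbers $1/\omega_j$ form a basis of $\mathbb Q(2^{1/n})$. Hence, for $s\neq0$, $\nu_s$ is a nonzero algebraic integer. Its $n$ conjugates have modulus at most $2nM$, and their product is a nonzero integer. It follows that $|\nu_s|\ge(2nM)^{1-n}\ge\delta^{4n}$.

The mean of each nonconstant exponential over the interval thus has modulus at most $\delta^{8n}/(\pi|\nu_s|)\le\delta^{4n}/\pi$. Therefore the mean of $P$ exceeds $\delta^{4n}/2$.

If the lemma were false, then $P\le\cos^{2M}(\pi\delta)\le\exp(-\pi^2/\delta)$ on the whole interval. This bound is below $\delta^{4n}/2$, because $n\le\delta^{-1/2}$ and $\ln(1/\delta)\le2\delta^{-1/2}$ give $4n\ln(1/\delta)+\ln2\le9/\delta$. ∎

### 4.2. Single iterations.

From now on we assume R1–R3 and use the variables $z_i=\Omega x_i$. The trial points around $z$ are $z+h\Omega d$. In the norm $|\cdot|$ they lie within $\tau$ of $z$, where $\tau$ denotes the current value of $\tau_k$. We call an iterate *stalled* if no coordinate direction is acceptable there. Every blocked iterate is stalled, and extra directions are used only at stalled iterates.

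In Lemmas 4.4–4.6 we fix $l$ and write $\gamma=\gamma_l$ and $v=v_l$. The *depth* of the $j$th component of $z$ is
$$y^j\doteq|z|-v^jz^j\ge0.$$
We shall need a stepsize that is small compared with the shell:
$$(q+1)\tau\le\gamma_l^{41n}.\tag{4.6}$$

LEMMA 4.4. *Let* (4.6) *hold at the iterate $z$, and let $\mathcal L$ be $\{l\}$ or $\{l,l+1\}$. Suppose that $F=\max_{l'\in\mathcal L}F_{l'}$ at all points within $\tau$ of $z$, that $v_{l'}^j=v^j$ for $l'\in\mathcal L$, and that $y^j\ge\frac32\gamma^2$. Then $z$ is not stalled, and the move from $z$ does not decrease $v^jz^j$.*

*Proof.* Changing $z^j$ by at most $\tau$ leaves $v^jz^j\le|z|-\gamma^2$. So, with $\rho=|z|$ held fixed, it changes none of the maxima in $\Phi_{l'}$, $l'\in\mathcal L$.

The point $z'=z+h\omega_jv^je_j$ satisfies $|z'|\le|z|$. By (4.2) and (4.6),
$$F_{l'}(z')\le F_{l'}(z)-\gamma_{l'}^4h/2\le F(z)-h^2\qquad\text{for }l'\in\mathcal L.$$
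Thus $v^je_j$ is acceptable, and by R2 a coordinate direction is selected.

The point $z''=z-h\omega_jv^je_j$ satisfies $|z''|\ge|z|$, because either $|z|$ is attained at another component or $v^jz^j=-|z|$. Hence $F_{l'}(z'')>F_{l'}(z)$ for $l'\in\mathcal L$, and $-v^je_j$ is not acceptable. ∎

The next lemma shows that in an odd shell the search can stall only very near a corner.

LEMMA 4.5. *Let $l$ be odd. Let $z$ be a stalled iterate at which* (4.6) *holds, with $|z|$ within $6\gamma^2$ of $\rho_l$. Then a direction $d$ with stepsize $h$ is not acceptable if $h\omega_pv^pd^p\ge3\gamma\tau$ for some $p$.*

*Proof.* By (4.4), $F=F_l$ within $\tau$ of $z$. Lemma 4.4 with $\mathcal L=\{l\}$ shows that all depths are below $\frac32\gamma^2$. Therefore all the numbers $v^jz^j$ are positive, and $y^j=0$ for some $j$.

Let $h'$ be the stepsize of $-v^je_j$. Put $\eta=h'\omega_j$ and $z'=z-\eta v^je_j$, so that $|z'|\le|z|$. Take any $p\ne j$. With $\rho=|z|$ held fixed, no maximum in (4.1) increases from $z$ to $z'$. The maximum for the pair $\{j,p\}$ falls by $\min(\eta,y^p,\gamma^2)=\min(\eta,y^p)$. Since $z$ is stalled,
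$$-\gamma^4\eta\le-(h')^2<F(z')-F(z)\le-\gamma^3\min(\eta,y^p)+\gamma^4\eta.$$
Hence $\min(\eta,y^p)<2\gamma\eta<\eta$. It follows that all depths are below $2\gamma\tau$.

For a direction $d$ as in the statement we now get $|z+h\Omega d|\ge|z|+\gamma\tau$. By (4.2)–(4.3),
$$F(z+h\Omega d)-F(z)\ge2\gamma\tau-n^2\gamma^3\tau>0.\qquad∎$$

### 4.3. Passage through a shell.

Let $i_{l_0}=0$. For $l>l_0$, let $i_l$ be the first index with $|z_i|\le\rho_l$, or $\infty$ if there is none. *Stage $l$* consists of the iterations $i_l\le i<i_{l+1}$. We say that it is *properly entered* if $z=z_{i_l}$ satisfies
$$\big||z|-\rho_l\big|\le\gamma_l^2\qquad\text{and}\qquad|z|-v_l^jz^j\le4\gamma_l^2\quad\text{for }j\in\mathcal I_l.\tag{4.7}$$
Stage $l_0$ is properly entered whenever $x_0\in\mathcal B$.

LEMMA 4.6. *Suppose that stage $l$ is properly entered, that $i_{l+1}<\infty$, and that* (4.6) *holds throughout the stage. Then*

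(i) *stage $l$ contains a stalled iterate $z$ with $|z|$ within $6\gamma^2$ of $\rho_l$;*

(ii) *stage $l+1$ is properly entered.*

*Proof.* We first bound the growth of the norm. Suppose that $|z|\le2$, that $F(z)=F_{l'}(z)$ for some $l'\ge l$, and that $F(z')\le F(z)$. If $\alpha=|z'|-|z|>0$, then (4.2)–(4.3) give
$$0\ge F_{l'}(z')-F_{l'}(z)\ge2\alpha-n^2\gamma^3(4+\alpha),$$
so $\alpha\le4n^2\gamma^3\le\gamma^2$.

By (4.4) this applies to $z=z_{i_l}$. The iterates of the stage therefore satisfy $\rho_{l+1}<|z_i|\le\rho_l+2\gamma^2$, and (4.5) holds within $\tau$ of each of them. The same estimate then applies to every iterate of the stage:
$$|z_{i'}|\le|z_i|+\gamma^2\qquad\text{for }i_l\le i<i'\le i_{l+1}.\tag{4.8}$$

(i) Up to the first stalled iterate of the stage, $\tau$ is constant and all moves are along coordinate directions. Call such a move *full* if $h=\tau$. Let
$$\beta_i=\min_{j\in\mathcal I_l}v^jz_i^j,\qquad\xi=\gamma^{-40n}\tau.$$
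By (4.7) and (4.6),
$$\beta_{i_l}\ge\rho_l-5\gamma^2,\qquad(q+1)(\xi+3\tau)\le2\gamma^n\le\gamma^2.\tag{4.9}$$

We claim that a string of consecutive full moves in the stage, starting at an iterate $z_i$ with $\beta_i\ge\rho_l-6\gamma^2$, never takes $\beta$ below $\beta_i-\xi-2\tau$.

Lemma 4.3 with $\delta=\gamma^5$ provides $\theta\in[\beta_i-\tau-\xi,\ \beta_i-\tau]$ and numbers
$$b^j\in v^jz_i^j+\tau\omega_j\mathbb Z\qquad\text{with}\qquad|b^j-\theta|\le\gamma^5\tau.$$
The inequalities $v^jz^j\ge b^j$, $j\in\mathcal I_l$, hold at $z_i$. To prove the claim, it suffices to show that the string preserves them.

Consider the first move, from $z$ to $z'$, that violates one of them, say the $j$th. Full moves keep $v^jz^j$ in $b^j+\tau\omega_j\mathbb Z$. Hence $v^jz^j=b^j$ and $z'=z-\tau\omega_jv^je_j$. Since $|z|\ge b^j\ge\rho_l-7\gamma^2$, (4.4) gives $F(z)=F_l(z)$. Moreover,
$$v^pz^p\ge b^p\ge v^jz^j-2\gamma^5\tau\qquad\text{for }p\in\mathcal I_l.\tag{4.10}$$
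As $\mathcal I_l$ contains an index other than $j$, we obtain $|z'|\ge|z|-2\gamma^5\tau$.

Now hold $\rho=|z|$ fixed in (4.1). If $l$ is even, every maximum equals $\rho$ at both $z$ and $z'$. If $l$ is odd, (4.10) holds for all $p$, so each of the $n-1$ maxima that involve $j$ falls by at most $2\gamma^5\tau$. In either case (4.2) yields
$$F(z')-F(z)\ge F_l(z')-F_l(z)\ge\gamma^4\tau/2-2n\gamma^8\tau-6\gamma^5\tau>0.$$
This move cannot be accepted, and the claim is proved.

By R3, the moves before the first stalled iterate form at most $q+1$ strings of full moves, separated by at most $q$ shorter moves. Applying the claim to each string in turn and using (4.9), we find that $|z_i|\ge\beta_i\ge\rho_l-6\gamma^2>\rho_{l+1}$ throughout. So the stage cannot end before a stalled iterate occurs, and the first one satisfies (i).

(ii) Let $j\in\mathcal I_{l+1}$. Lemma 4.4 is available throughout the stage with $\mathcal L=\{l,l+1\}$. Hence $y^j<\frac32\gamma^2$ at the stalled iterate found in (i).

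Let $z_i$ be the last iterate of the stage with $y^j<\frac32\gamma^2$. Iteration $i$ decreases $v^jz^j$ by at most $\tau$, and by Lemma 4.4 the later iterations of the stage do not decrease it. In view of (4.8), the depth at $z_{i_{l+1}}$ is at most
$$\tfrac32\gamma^2+\tau+\gamma^2\le3\gamma^2\le4\gamma_{l+1}^2.$$
Finally, the last move of the stage has length at most $\gamma_{l+1}^2$ by (4.6), so $|z_{i_{l+1}}|$ is within $\gamma_{l+1}^2$ of $\rho_{l+1}$. ∎

### 4.4. The lower bound.

*Proof of Theorem* 4.1. By Lemma 4.2, $f(\cdot)$ is Lipschitz, satisfies C1, and has minimum 0. It is enough to show that $|z_i|>1$ for all $i$.

Let $Q=2^{n+1}$. Recall that $82n\kappa<1$. Choose $\bar\tau<1$ so small that every $\tau\le\bar\tau$ satisfies
$$(q+1)\tau\le\tau^{82n\kappa},\qquad24\tau^\kappa\le\lambda,\qquad\tau^{-\kappa}\ge2(Q+l_0+2),\qquad\tau^{-\kappa}(\mu^{-\kappa}-1)\ge Q+1.$$
Put $N_k=\lfloor\tau_k^{-\kappa}\rfloor$. Then
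$$N_k-Q\ge\tau_k^{-\kappa}/2>l_0,\qquad N_{k+1}\ge N_k+Q.\tag{4.11}$$
If $l<N_k$, then $\gamma_l\ge N_k^{-2}\ge\tau_k^{2\kappa}$, so (4.6) holds with $\tau=\tau_k$.

Let $k(i)$ be the phase of iteration $i$. We shall prove that
$$i<i_{N_{k(i)}}\qquad\text{for all }i,\tag{4.12}$$
which implies $|z_i|>\rho_{N_{k(i)}}>1$.

Inequality (4.12) holds for $i=0$. Assume that it first fails at $i^*$, and let $k=k(i^*)$. Since $i^*-1<i_{N_{k(i^*-1)}}\le i_{N_k}$, we have $i^*=i_{N_k}$.

An iteration $i<i^*$ in stage $l$ has $l<N_{k(i)}$ by (4.12). This has two consequences. First, (4.6) holds at that iteration, so by induction Lemma 4.6 applies to all the stages $l_0,\dots,N_k-1$. Second, by (4.11), all the iterations of the $Q$ stages $N_k-Q,\dots,N_k-1$ belong to phase $k$.

By R4 each direction in $\mathcal E_k$ lies in an open orthant. There are fewer than $2^n$ of them, so for some sign vector $v$ none lies in the orthant of $-v$. Thus every $d\in\mathcal E_k$ has an index $p$ with $v^pd^p\ge\tau_k^\kappa$.

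Among the $Q$ stages above there is an odd $l$ with $v_l=v$, and $\gamma_l\le l^{-2}\le4\tau_k^{2\kappa}$ by (4.11). For $d$ and $p$ as above and any $h\ge\lambda\tau_k$,
$$h\omega_pv^pd^p\ge\tfrac12\lambda\tau_k^{1+\kappa}\ge12\tau_k^{1+2\kappa}\ge3\gamma_l\tau_k.$$
By Lemma 4.5, no extra direction is acceptable at the stalled iterate that Lemma 4.6(i) finds in stage $l$. That iterate is blocked, so phase $k$ ends before iteration $i^*$. This contradicts $k(i^*)=k$. ∎

*Remark.* The proof uses only two facts about the test (3.1): a decrease of $h^2$ passes it, and an increase does not. Theorem 4.1 therefore holds for simple decrease as well.

We now return to the random remedy of [12]. Here neither R4 nor a small initial stepsize has to be assumed.

COROLLARY 4.7. *Let $n\ge3$ and $m<2^n$. Let $\mu,\lambda,q,\tau_0$, a bounded set of starting points, and $\epsilon>0$ be given. There is a Lipschitz function $\tilde f(\cdot)$ satisfying* C1 *with the following property. Suppose that* R1–R3 *hold and that $\mathcal E_k$ consists of $m$ directions, each uniform on $\mathbb S$ given $\tau_k$ and the earlier phases. Then, from each of these starting points, $\inf_i\tilde f(x_i)>\min\tilde f$ with probability at least $1-\epsilon$.*

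*Proof.* Fix $\bar x\in\mathcal B$ and let $\tilde f(x)=\nu^2f(\bar x+x/\nu)$ with $\nu>0$. The map $x\mapsto\bar x+x/\nu$ turns a run on $\tilde f(\cdot)$ into a run on $f(\cdot)$ with all stepsizes divided by $\nu$. For large $\nu$ the new run starts in $\mathcal B$, and $\tau_0/\nu\le\bar\tau$.

For $n\ge3$, a component of a uniform unit vector has density at most $\sqrt n/2$. The probability that the new run ever violates R4 is therefore at most
$$\sum_{k\ge0}mn^{3/2}(\mu^k\tau_0/\nu)^\kappa=\frac{mn^{3/2}(\tau_0/\nu)^\kappa}{1-\mu^\kappa}.$$
This is below $\epsilon$ for large $\nu$, and Theorem 4.1 applies. ∎

COROLLARY 4.8. *Let $n\ge3$, and fix an implementation satisfying* R1–R3*. Let $m_n$ be the least number of independent uniform extra directions per phase that gives $\{f(x_i)\}\to\min f$ almost surely, for all functions satisfying* C1 *and all starting points. Then*
$$2^n\le m_n\le H_n.$$
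*With* (2.1)*, this gives $m_3=8$ and $m_n=2^{n+O(\log n)}$.*

*Proof.* Combine Corollary 4.7 with Theorem 3.2. ∎

*Remark.* Independent uniform directions are almost surely dense in $\mathbb S$. On the failing runs of Corollary 4.7, however, they are not dense along any convergent subsequence of blocked points. Otherwise the argument of Theorem 3.2 would show that the limit is a minimizer. So the density hypothesis recalled in the introduction does not follow from independent uniform sampling, even for a convex function and in the absence of a search step.

## 5. Extensions.

### 5.1. The scanning order.

Condition R2 cannot be dropped. Let $d_k\in\mathcal D_k$ be a distinguished direction. We call the scan *fair* if there is a fixed integer $r$ with the following property: whenever $d_k$ is acceptable at $r$ consecutive iterations of phase $k$, one of them yields $f(x_{i+1})\le f(x_i+h_i(d_k)d_k)$.

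The scan is fair with $r=1$ if $d_k$ is tried first, or if the best acceptable trial point is taken. It is also fair if sets of bounded size are scanned cyclically with no restart, as in the sequential version in [12, Table 3.1].

The benefit of keeping a random direction until it fails is familiar from [4]. We record the following form of it for comparison with Corollary 4.8.

THEOREM 5.1. *Let* C1 *and* R1 *hold, and let the scan be fair. If $d_k$ is uniform on $\mathbb S$ given the earlier phases, then $\{f(x_i)\}\to\min f$ almost surely.*

*Proof.* Let $x_*$ be a minimizer, and let $\Theta>0$ bound $\|x-x_*\|$ on the level set of $x_0$. Fix $\alpha>0$, and choose $\rho>0$ so that $f\le f(x_*)+\alpha$ within Euclidean distance $2\rho$ of $x_*$.

Let $a_k$ be the first iterate of phase $k$, and let $\theta_k=\|x_*-a_k\|\le\Theta$. The event $\|a_k+\theta_kd_k-x_*\|\le\rho$ has conditional probability bounded away from zero. Almost surely it occurs for infinitely many $k$.

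Suppose that $f(x_i)\ge f(x_*)+2\alpha$ for all $i$, so that $\theta_k>2\rho$. Take a phase in which the event occurs and $\tau_k\le\min(\rho/r,\alpha/\Theta)$. For an iterate $x$ within $\rho$ of $a_k$ and for $0<h\le\tau_k$, convexity gives
$$f(x+hd_k)-f(x)\le\frac h{\theta_k}\big(f(x+\theta_kd_k)-f(x)\big)\le-\frac{\alpha h}\Theta\le-h^2.$$
By R1 the phase therefore has at least $\lfloor\rho/\tau_k\rfloor$ iterations, and $d_k$ is acceptable at the first $\lfloor\rho/\tau_k\rfloor$ of them.

These iterations contain at least $\rho/(2r\tau_k)$ disjoint groups of $r$ consecutive ones. By fairness, each group lowers $f(\cdot)$ by at least $\alpha\lambda\tau_k/\Theta$. The phase thus lowers $f(\cdot)$ by at least $\alpha\lambda\rho/(2r\Theta)$, which cannot happen infinitely often. We conclude by letting $\alpha$ run through a sequence that tends to zero. ∎

### 5.2. Symmetric searching sets.

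Suppose that $\mathcal D_k$ consists of $m$ pairs $\pm d$. The least number of pairs that illuminate a convex body is its *X-ray number*. Let $X_n$ be its maximum over the convex bodies in $\mathbb R^n$.

The proofs in section 3 apply unchanged with pairs in place of directions. Hence Corollary 3.4 holds for the two-sided search with $X_n$ in place of $H_n$. It is known that $X_n\ge3\cdot2^{n-2}$, and Bezdek and Zamfirescu conjectured equality; see [6]. In Theorem 4.1, a symmetric set $\mathcal E_k$ is covered whenever it has fewer than $2^{n-1}$ pairs.

## 6. Conclusion and final remarks.

For smooth functions, $n+1$ positively spanning directions are enough for a direct search [8, 15]. For nonsmooth convex functions, renewing the directions at blocked points can give convergence to the minimum, but the number of directions required depends strongly on the implementation.

- If the guarantee must cover every heuristic in (3.2), the number is exactly $H_n$.
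- Under R1–R3 and for $n\ge3$, the number of random extra directions lies between $2^n$ and $H_n$. Under R4, no other way of choosing them does better than $2^n$.
- With no heuristic and a fair scan, one random direction is enough.

Thus restarting the scan after a success, rather than continuing it cyclically, can change the requirement from one extra direction to at least $2^n$. These are worst-case statements, and they do not measure performance on ordinary test problems.

Theorem 4.1 leaves two cases open. It does not cover $n=2$, because two components must keep their signs while a third changes sign. Nor does it cover extra directions with zero or very small components, which occur in classical pattern searches [5, 17]. We do not know whether R4 can be removed. Theorem 3.3 has neither restriction.
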